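# Automatic Linearity of Nonexpansive Mappings and Bruck's Lemma in Spaces of Vector-Valued Continuous Functions

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Bruck's lemma says that, in a strictly convex Banach space, the common fixed point set of a sequence of nonexpansive mappings is the fixed point set of a single nonexpansive mapping. We ask when this conclusion holds in $C(K,X)$, where $K$ is an infinite compact metric space and $X\ne\{0\}$ is a Banach space. We prove that it fails for every complex $X$, already for two linear operators. If $X$ contains no copy of $c_0$, it holds exactly when $K$ has no isolated point and $X$ is isometric to a real space $\ell_\infty^n$. The main tool is a rigidity theorem: if $X^*$ has no one-dimensional $\ell_1$-summand as a real space, then every nonexpansive self-mapping of $C(K,X)$ that fixes the constant functions is linear.**

*Index Terms*—**Bruck's lemma, common fixed points, nonexpansive mappings, automatic linearity, $M$-ideals, $C^*$-algebras.**

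## I. Introduction

Bruck [7] showed how a countable system of fixed point problems can be reduced to one problem. If nonexpansive mappings $T_k$ in a strictly convex Banach space have a common fixed point, then their common fixed point set is the fixed point set of
$$L=\sum_{k=1}^\infty \omega_kT_k,\qquad \omega_k>0,\quad \sum_{k=1}^\infty\omega_k=1. \tag{1}$$

In 2014, Nimana and Petrot [13] gave two viscosity methods for a split variational inclusion problem coupled with infinitely many fixed point problems. The first requires the summability condition of Aoyama *et al.* [2]. The second avoids that condition by means of Bruck's result, which they state in the following form.

**Lemma-Bruck** ([7, Lemma 3], as in [13]). Suppose that $E$ is a strictly convex Banach space and $C\subset E$ is nonempty, closed and convex. For any nonexpansive $T_k:C\to E$, $k\ge1$, some nonexpansive $L:C\to E$ satisfies $\mathrm{Fix}(L)=\bigcap_k\mathrm{Fix}(T_k)$.

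This statement does not prescribe a formula for $L$. Say that a Banach space $E$ has the *Bruck property* if the conclusion holds for all such $C$ and $T_k$. Which spaces that are not strictly convex have this property? A failure of (1) does not decide the question, since every nonlinear choice of $L$ must be considered.

Suzuki [16] described common fixed points without strict convexity, but for commutative semigroups. For real $C(K)$, Avilés *et al.* [3] and Barroso [4] studied the existence of fixed points on the unit ball. The latter proves that they always exist exactly when $K$ is extremally disconnected. Fixed spaces of positive linear contractions were examined by Glück [9]. These results do not address the question above.

On the other hand, there are classical ways of passing from Lipschitz mappings to linear ones. The method of Lindenstrauss [12] and Pełczyński [15] produces a new linear mapping from a Lipschitz retraction, without asserting that the original mapping is linear. The theorem of Kowalski and Słodkowski [11] does prove linearity of a given functional, under a spectral condition on all its increments. Lipschitz retractions of a product onto its diagonal have also been studied as *means*; see Kovalev [10].

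In this paper we show that, for a large class of spaces $X$ including all complex ones, a nonexpansive retraction of $C(K,X)$ onto the constants is itself linear. We then determine when $C(K,X)$ has the Bruck property, for $K$ infinite, compact and metrizable and for $X$ either complex or without a copy of $c_0$. In particular, the answer for $C[0,1]$ depends on the scalar field.

## II. Preliminaries

Banach spaces are real, and a complex space is regarded as a real one unless stated otherwise. Throughout, $X\neq\{0\}$ is a Banach space and $K$ is a nonempty compact Hausdorff space. The space $C(K,X)$ has the supremum norm, $C(K)=C(K,\mathbb R)$, and $X$ is identified with the constant functions. A mapping $g$ on $C(K,X)$ *fixes the constants* if $g(c)=c$ for all $c\in X$. A *copy* of $c_0$ means an isomorphic copy.

For $\xi\in X^*$, we write $\xi v=\xi\circ v$ when $v\in C(K,X)$, and $\xi z=z(\xi)$ when $z\in X^{**}$. A functional $\xi$ of norm one is called

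(i) ***extreme*** if it is an extreme point of the unit ball of $X^*$;

(ii) an ***L-functional*** if there is a linear projection $Q$ of $X^*$ onto $\mathbb R\xi$ such that
$$\|\eta\|=\|Q\eta\|+\|\eta-Q\eta\|,\qquad\forall\eta\in X^*.$$

Every L-functional is extreme, and the extreme functionals separate the points of $X$ by the Krein–Milman theorem. Every two-dimensional subspace of $X^*$ containing an L-functional is isometric to $\ell_1^2$. Thus Hilbert spaces and $L^p$-spaces, $1<p<\infty$, of dimension at least two have no L-functionals. Neither do complex spaces, since $\xi$ and $\xi(i\,\cdot)$ span a Euclidean plane.

We use the Markov–Kakutani theorem: commuting continuous affine self-mappings of a nonempty compact convex set in a Hausdorff locally convex space have a common fixed point. We also use Dugundji's theorem [8]: a continuous mapping from a closed subset of a metric space into a normed space extends continuously to the whole space. Two further results are needed.

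**Lemma-Milutin** (see [15]). For every nonempty compact metric space $S$, there are a continuous surjection $\pi$ from the Cantor set onto $S$ and probability measures $\nu_t$ carried by $\pi^{-1}(t)$, $t\in S$, such that $t\mapsto\nu_t$ is weak\* continuous.

**Lemma-BH** (Behrends and Harmand [6]). Let $J\subset X$ be an $M$-ideal, that is, a closed subspace whose annihilator is an $\ell_1$-summand of $X^*$. If $J$ contains no copy of $c_0$, then $J$ is an $\ell_\infty$-summand of $X$.

In particular, if $X$ contains no copy of $c_0$, each L-functional $\xi$ gives a decomposition
$$X=\mathbb Re_\xi\oplus_\infty\ker\xi,\qquad \xi(e_\xi)=\|e_\xi\|=1. \tag{2}$$

## III. Main Results

The mapping $v\mapsto\max v$ on $C(K)$ is nonexpansive and fixes the constants. Our first theorem shows that, among extreme functionals, only L-functionals can detect nonlinear behavior of this kind.

**Theorem 1** Let $g:C(K,X)\to X$ be nonexpansive and fix the constants, and let $\xi\in X^*$ be extreme.

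(a) For all $v\in C(K,X)$, we have $\min\xi v\le \xi g(v)\le\max\xi v$.

(b) If $\xi$ is not an L-functional, there is a Radon probability measure $\mu$ on $K$ such that
$$\xi g(v)=\int_K\xi v\,d\mu,\qquad\forall v\in C(K,X).$$

**Corollary 1** Consider the nonexpansive mappings of $C(K,X)$ into $X$, or into itself, that fix the constants.

(a) If $X$ has no L-functional, they are all linear. If $X$ is complex, they are all complex linear.

(b) If $K$ has at least two points and $X$ contains no copy of $c_0$, they are all linear if and only if $X$ has no one-dimensional $\ell_\infty$-summand.

Theorem 1 allows us to rule out every candidate for $L$ at once.

**Theorem 2** Let $K$ be a compact metric space with at least five points. Suppose that the L-functionals do not separate the points of $X$, as is the case for every complex $X$. Then there are linear operators $T_1,T_2$ of norm one on $C(K,X)$ with the following property. Every nonexpansive self-mapping of $C(K,X)$ that fixes each point of
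$$F=\mathrm{Fix}(T_1)\cap\mathrm{Fix}(T_2)$$
also has a fixed point outside $F$.

In the opposite direction, lattice operations provide a nonlinear substitute for (1).

**Proposition 1** Let $K$ be a compact metric space without isolated points, and let $X$ be a closed vector sublattice of $C(M)$ for some compact Hausdorff space $M$. Then $C(K,X)$ has the Bruck property.

Together, these results lead to the classification.

**Theorem 3** Let $K$ be an infinite compact metric space, and let $X\ne\{0\}$ contain no copy of $c_0$. The following are equivalent.

(i) $C(K,X)$ has the Bruck property.

(ii) The common fixed point set of any two nonexpansive self-mappings of $C(K,X)$ is the fixed point set of one such mapping.

(iii) $K$ has no isolated point, and $X$ is linearly isometric to real $\ell_\infty^n$ for some $n\geq 1$.

The proofs are given in the appendices.

For comparison, suppose that nonexpansive self-mappings of nonempty bounded closed convex subsets of $E$ always have fixed points. According to the preprint [14], this includes all reflexive spaces. In this case an elementary argument shows that the Bruck property implies strict convexity.

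Indeed, suppose that $a\ne b$ are unit vectors and $\xi(a)=\xi(b)=\|\xi\|=1$. Let $\gamma_1,\gamma_2:[0,2]\to E$ be the unit speed polygonal paths from $0$ to $a+b$ through $a$ and $b$, respectively, extended as constants on either side of $[0,2]$. The nonexpansive mappings $\gamma_i\circ\xi$ have common fixed point set $\{0,a+b\}$. A nonexpansive mapping fixing these two points preserves $\{x:\|x\|\le1,\ \|x-a-b\|\le1\}$, so it has a third fixed point.

## IV. Some Applications

### A. Split variational inclusion problem

In Hilbert spaces, the set $\Gamma=\{x:0\in B_1x,\ 0\in B_2Ax\}$ considered in [13], when nonempty, is the fixed point set of the nonexpansive mapping
$$J_\lambda^{B_1}\big(I+\gamma A^*(J_\lambda^{B_2}-I)A\big),\qquad 0<\gamma<1/\|A\|^2.$$
No reduction of this kind exists in the spaces of Theorem 2. Take $A=I$ and the bounded linear $m$-accretive operators $B_i=I-T_i$. Then $\Gamma=F$ is not the fixed point set of any nonexpansive self-mapping of the space. Passing to resolvents, we see that it is not the zero set of any $m$-accretive operator either.

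### B. Optimal sets

Following Beauzamy and Maurey [5], call $F\subset E$ *optimal* if for each $x\notin F$ there is $w\ne x$ such that $\|w-f\|\le\|x-f\|$ for all $f\in F$. Common fixed point sets of nonexpansive self-mappings of $E$ are optimal, since we may take $w=Tx$ for a mapping $T$ that moves $x$.

**Corollary 2** Let $K$ be a compact metric space without isolated points. In real $C(K)$, the fixed point sets of nonexpansive self-mappings are exactly the optimal sets. In $C(K,\mathbb C)$, some optimal closed linear subspace is not such a fixed point set.

*Proof:* The second assertion follows from Theorem 2. For the first, let $F$ be optimal and different from $C(K)$. Given $x\notin F$, choose $w$ as above and put
$$R_xy=\max\big\{w-\|y-x\|,\ \min\{y,\ w+\|y-x\|\}\big\}.$$
This mapping is nonexpansive, fixes $F$ and sends $x$ to $w$. Since $C(K)$ is separable, countably many of the open sets $\{y:R_xy\ne y\}$ cover the complement of $F$. Apply Proposition 1 to the corresponding mappings. ■

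### C. Operator algebras

**Corollary 3** (a) A nonexpansive mapping $L$ between unital $C^*$-algebras such that $L(z1)=z1$ for all $z\in\mathbb C$ is complex linear.

(b) If $\mathcal B\ne\{0\}$ is a unital $C^*$-algebra and $n\ge5$, then $M_n(\mathcal B)$ fails the Bruck property. In particular, the algebra of bounded operators on complex $\ell_2$ fails it.

*Proof:* (a) Let $h$ be the composition of $L$ with a state. By Corollary 1 and Theorem 1(a), $h$ is complex linear on each commutative unital $C^*$-subalgebra and real on self-adjoint elements. For self-adjoint $a,b$, $|z|=1$ and $s\in\mathbb R$, comparison of $z(a+ib)$ with $z(a+s)$ gives
$$|\bar z\,h(z(a+ib))-h(a)-s|\le\|ib-s\|=(\|b\|^2+s^2)^{1/2}.$$
Letting $s\to\pm\infty$, we obtain $\mathrm{Re}(\bar zh(v))=h(\mathrm{Re}(\bar zv))$ for all $v$. The choices $z=1,i$ give $h(a+ib)=h(a)+ih(b)$. The choice $z=(1+i)/\sqrt2$ then gives $h(a+b)=h(a)+h(b)$. Thus $h$ is complex linear. Since states separate points, so is $L$.

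(b) Identify the diagonal subalgebra $\mathcal D$ with $C(\{1,\dots,n\},\mathcal B)$, and let $R$ be the contractive projection that deletes the off-diagonal entries. Take $T_1,T_2,F$ from Appendix B with $S=\{n\}$. The common fixed point set of $T_1R$ and $T_2R$ is $F$.

A nonexpansive $L$ fixing $F$ is linear by (a). Step 2 of Appendix B, applied to $RL|_{\mathcal D}$, gives $(Ly)_{jj}=y_{jj}$ for $y\in\mathcal D$ and $j<n$. If $y$ is unitary, these entries are unitary and $\|Ly\|\le1$. Hence the other entries in the first $n-1$ rows and columns of $Ly$ vanish, and $Ly\in\mathcal D$. Unitaries span $\mathcal D$, so $L(\mathcal D)\subset\mathcal D$. Theorem 2 now gives a fixed point outside $F$. ■

## V. Conclusion

We have determined when the conclusion of Bruck's lemma holds in $C(K,X)$ for infinite compact metric $K$, provided that $X$ is complex or contains no copy of $c_0$. The obstruction in Theorem 2 is that fixing the constants forces linear behavior, which in turn produces unwanted fixed points. For real spaces $X$ containing $c_0$, Theorem 2 and Proposition 1 give a necessary condition and a sufficient condition, but not a full classification. We also do not know whether every complex Banach space with the Bruck property is strictly convex.

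## Appendix A
## Proof of Theorem 1 and Corollary 1

Step 1 below is a form of the known relation between extreme functionals and horofunctions; compare Walsh [17]. Steps 2 and 3 use averaging over translations in the spirit of [12], [15]. The operators in Step 4 come from the structure theory of Alfsen and Effros [1]. We prove the facts about them that we need.

*Proof of Theorem 1:* Put $p(x)=\|x\|-\xi(x)$. This function is nonnegative, sublinear and Lipschitz.

**Step 1.** For every nonempty compact set $Y\subset X$,
$$\inf_{c\in X}\max_{w\in Y}p(w+c)=0. \tag{3}$$

By taking finite nets, we may assume that $Y=\{w_1,\dots,w_m\}$. The function
$$P(u_1,\dots,u_m)=\inf_{c\in X}\sum_{j=1}^m p(u_j+c)$$
is sublinear on $X^m$. The Hahn–Banach theorem gives linear functionals $\eta_j$ such that $\sum_j\eta_j(u_j)\le P(u)$ for all $u$, with equality at $(w_1,\dots,w_m)$.

Using one coordinate at a time gives $\eta_j\le p$, so $\|\xi+\eta_j\|\le1$. Since $P$ vanishes on the diagonal, $\sum_j\eta_j=0$. Thus $\xi$ is the average of the functionals $\xi+\eta_j$. As $\xi$ is extreme, all $\eta_j$ vanish. This proves (3).

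Since $\|v(t)+c\|-\xi(c)=p(v(t)+c)+\xi v(t)$, it follows that
$$\inf_{c\in X}\big(\|v+c\|-\xi(c)\big)\le\max\xi v,\qquad\forall v\in C(K,X). \tag{4}$$
Also,
$$\xi g(v)+\xi(c)=\xi\big(g(v)-g(-c)\big)\le\|v+c\|.$$
Hence (4) gives the upper bound in (a). The lower bound follows on replacing $\xi$ by $-\xi$.

**Step 2.** We construct a minorant of $\xi g$ from a mapping that commutes with constant translations.

Let $\mathcal G$ be the set of nonexpansive mappings $h:C(K,X)\to X^{**}$ that fix the constants. They satisfy $\|h(v)\|\le\|v\|$. The set $\mathcal G$ is convex, and it is compact for pointwise weak\* convergence. The continuous affine mappings
$$(\tau_ch)(v)=h(v+c)-c,\qquad c\in X,$$
preserve $\mathcal G$ and satisfy $\tau_c\tau_{c'}=\tau_{c+c'}$. They also preserve the compact convex set
$$\mathcal G_1=\{h\in\mathcal G:\ \xi(\tau_ch)(v)\le\xi g(v)\text{ for all }c,v\}.$$

By (3), there is a net $(c_\alpha)$ such that $p(c+c_\alpha)\to0$ for every $c\in X$. Nonexpansiveness gives
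$$\xi(\tau_{c+c_\alpha}g)(v)-\xi g(v)\le p(c+c_\alpha).$$
So every cluster point of $(\tau_{c_\alpha}g)$ lies in $\mathcal G_1$, which is therefore nonempty. The Markov–Kakutani theorem yields $h\in\mathcal G$ such that
$$h(v+c)=h(v)+c,\qquad \xi h(v)\le\xi g(v),\qquad\forall c,v. \tag{5}$$

For this mapping,
$$\xi h(v)-\xi h(v')\le\|v-v'+c\|-\xi(c),\qquad\forall c\in X.$$
By (4), the left side is at most $\max\xi(v-v')$. Consequently there is $G:C(K)\to\mathbb R$ with
$$\xi h(v)=G(\xi v),\qquad G(0)=0,\qquad G(a)-G(b)\le\max(a-b). \tag{6}$$

**Step 3.** With $N=\ker\xi$, we may also assume that
$$h(v+u)=h(v)+h(u),\qquad\forall v\in C(K,X),\ u\in C(K,N). \tag{7}$$

Let $\mathcal G_2$ consist of all $k\in\mathcal G$ satisfying $k(v+c)=k(v)+c$ and $\xi k(v)=G(\xi v)$ for all $c,v$. This set is nonempty, compact and convex. For $u\in C(K,N)$, the formula
$$(\sigma_uk)(v)=k(v+u)-k(u)$$
defines a continuous affine self-mapping of $\mathcal G_2$, and $\sigma_u\sigma_{u'}=\sigma_{u+u'}$. Replace $h$ by a common fixed point of these mappings. Then (5), (6) and (7) all hold. In particular, $h$ is additive and continuous, hence linear, on $C(K,N)$.

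**Step 4.** If $\xi$ is not an L-functional, then $G$ is linear.

Fix $e\in X$ with $\xi(e)=1$, and $\phi\in C(K)$ with $0\le\phi\le1$. For $a\in C(K)$, define a bounded linear operator $D_a:X\to X^{**}$ by
$$D_a(re+n)=r\big[h(ae+\phi e)-h(ae)\big]+h(\phi n),\qquad r\in\mathbb R,\ n\in N.$$
If $\xi(x)=1$, then (5) and (7) give $D_ax+c=h(ae+\phi x+c)-h(ae)$. Hence
$$\|D_ax+c\|\le\|\phi x+c\|\le\max\{\|x+c\|,\|c\|\}.$$
By scaling $(x,c)$ and by continuity, this holds for all $x,c\in X$. Equivalently,
$$\|D_ax_1+(x_2-D_ax_2)\|\le\max\{\|x_1\|,\|x_2\|\},\qquad\forall x_1,x_2\in X.$$

Define $A_a:X^*\to X^*$ by $(A_a\eta)(x)=(D_ax)(\eta)$. Applying $\eta$ and taking suprema over $x_1,x_2$ in the unit ball, we get
$$\|A_a\eta\|+\|\eta-A_a\eta\|\le\|\eta\|,\qquad\forall\eta\in X^*. \tag{8}$$
The operators $D_a$ and $D_0$ agree on $N$. Thus $(A_a-A_0)\eta=z(\eta)\xi$, where $z=D_ae-D_0e$. Put
$$\kappa=z(\xi)=G(a+\phi)-G(a)-G(\phi).$$
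By (6), both $G(a+\phi)-G(a)$ and $G(\phi)$ lie in $[0,1]$, so $|\kappa|\le1$.

Suppose that $\kappa\ne0$. Then $Q\eta=\kappa^{-1}z(\eta)\xi$ defines a projection onto $\mathbb R\xi$. The operator
$$B=\tfrac12(A_a+I-A_0)=\tfrac12(I+\kappa Q)$$
also satisfies (8), by the triangle inequality. Iterating that inequality gives
$$\sum_{j=0}^m\binom mj\|B^j(I-B)^{m-j}\eta\|\le\|\eta\|. \tag{9}$$
Choose a continuous $f:[0,1]\to[0,1]$ with $f(1/2)=0$ and $f((1+\kappa)/2)=1$. By (9), its Bernstein polynomials
$$f_m(s)=\sum_{j=0}^m f(j/m)\binom mj s^j(1-s)^{m-j}$$
satisfy $\|f_m(B)\eta\|+\|\eta-f_m(B)\eta\|\le\|\eta\|$. Moreover,
$$f_m(B)=f_m(\tfrac12)(I-Q)+f_m(\tfrac{1+\kappa}2)Q\to Q.$$
Hence $\|Q\eta\|+\|\eta-Q\eta\|=\|\eta\|$ for all $\eta$. This makes $\xi$ an L-functional, a contradiction.

We have proved that $G(a+\phi)=G(a)+G(\phi)$ for all $a$ whenever $0\le\phi\le1$. The functions $\phi$ for which this identity holds for all $a$ form an additive group, which must therefore be all of $C(K)$. Since $G$ is continuous, it is linear.

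**Step 5.** The minorant equals $\xi g$.

By (6), the linear functional $G$ satisfies $G(a)\le\max a$. It is therefore integration against a Radon probability measure $\mu$. Apply Steps 2–4 also to $-\xi$, obtaining a measure $\mu'$. Then (5) gives
$$\int\xi v\,d\mu\le\xi g(v)\le\int\xi v\,d\mu',\qquad\forall v\in C(K,X).$$
Replacing $v$ by $-v$ shows that the outer terms are equal. This proves (b). ■

*Proof of Corollary 1:* By composing with point evaluations, it suffices to treat mappings $g$ into $X$. If there are no L-functionals, then $\xi g$ is linear for every extreme $\xi$, so $g$ is linear.

Suppose that $X$ is complex and $\xi$ is extreme. Then $\xi'=\xi(i\,\cdot)$ and $(\xi+\xi')/\sqrt2=\xi(e^{i\pi/4}\,\cdot)$ are also extreme. The measures of these three functionals satisfy
$$\int\xi v\,d\mu+\int\xi'v\,d\mu'=\int(\xi v+\xi'v)\,d\mu''.$$
As $\xi$ and $\xi'$ are linearly independent, $\mu=\mu'=\mu''$. Therefore $\xi g(iv)=\xi'g(v)=\xi(ig(v))$, which proves (a).

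Sufficiency in (b) follows from (2) and (a). Conversely, if $X=\mathbb R\oplus_\infty X'$, fix $t_0\in K$. The mapping $(a,v')\mapsto(\max a,v'(t_0))$ is nonexpansive, fixes the constants and is not linear. ■

## Appendix B
## Proof of Theorem 2

*Proof:* Let $d\le1$ be a compatible metric on $K$. Let $X_0$ be the intersection of the kernels of all L-functionals, with $X_0=X$ if there are none. By assumption, $X_0\ne\{0\}$.

**Step 1.** We construct $T_1$ and $T_2$.

There are a nonempty open set $V$, with closure $S$, and disjoint closed sets $\Delta_1,\dots,\Delta_4\subset K\setminus S$ with the following property. Each $\Delta_j$ has a continuous surjection $\pi_j$ onto $S$, together with a weak\* continuous family of probability measures $\nu_t^j$ carried by $\pi_j^{-1}(t)$.

Indeed, if $K$ has an isolated point, let $V$ consist of that point and take four other singletons. Otherwise, take a small open ball $V$ with $S\neq K$. The open set $K\setminus S$ has no isolated point, so it contains four disjoint Cantor sets, and Lemma-Milutin applies.

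Put $D=S\cup\Delta_1\cup\dots\cup\Delta_4$. Let $\rho:D\to S$ be the identity on $S$ and $\pi_j$ on $\Delta_j$. For scalar or vector-valued continuous $y$, define
$$P_jy(t)=\int_{\Delta_j}y\,d\nu_t^j,\qquad t\in S.$$
These functions are continuous; in the vector case, approximate $y$ uniformly by functions with finite-dimensional range. Also, $P_j(w\circ\rho)=w$ for every continuous $w$ on $S$.

Let $\chi=d(\cdot,K\setminus V)$. Set $T_1y=T_2y=y$ outside $V$, and on $S$ set
$$T_1y=(1-\chi)y+\chi\,\frac{P_1y+P_2y}2,\qquad T_2y=(1-\chi)y+\chi\,\frac{P_3y+P_4y}2 .$$
These are linear operators of norm one. Their common fixed point set $F$ consists of all $y$ such that
$$y=\frac{P_1y+P_2y}2=\frac{P_3y+P_4y}2\quad\text{on }S. \tag{10}$$
In particular, $F$ contains the constants.

Now let $L$ be nonexpansive and fix each point of $F$. For each $t\in K$ and each extreme $\xi$ that is not an L-functional, Theorem 1 gives a probability measure $\mu_{t,\xi}$ with
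$$\xi(Ly(t))=\int\xi y\,d\mu_{t,\xi},\qquad\forall y\in C(K,X). \tag{11}$$

**Step 2.** We show that $\mu_{t,\xi}=\delta_t$ if $t\notin S$, and that $\mu_{t,\xi}$ is carried by $\rho^{-1}(t)$ if $t\in S$.

We use test functions as in Korovkin's theorem. Suppose that $\psi\in C(K)$ is nonnegative, satisfies (10) and vanishes at $t$. Then $\psi x\in F$ for all $x\in X$, so (11) gives $\int\psi\,d\mu_{t,\xi}=0$. Hence $\mu_{t,\xi}$ is carried by the zero set of $\psi$.

If $t\notin D$, choose $\psi$ equal to $1$ on $D$ and vanishing only at $t$. In the remaining cases, we define $\psi$ on $D$ and extend it continuously so that it is positive outside $D$.

If $t\in\Delta_1$, take
$$\psi=d(\cdot,t)\text{ on }\Delta_1,\qquad \psi=2-(P_1\psi)\circ\rho\text{ on }\Delta_2,\qquad \psi=1\text{ on }S\cup\Delta_3\cup\Delta_4 .$$
This function satisfies (10), and its only zero is $t$. The other sets $\Delta_j$ are treated symmetrically.

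If $t\in S$, take $\psi=d(\rho(\cdot),t)$ on $D$. This function satisfies (10), and its zero set is $\rho^{-1}(t)$.

**Step 3.** We find a fixed point outside $F$.

For $w_1,w_2\in C(S,X_0)$, Dugundji's theorem gives $y=y[w_1,w_2]\in C(K,X_0)$ such that
$$y=0\text{ on }S,\qquad y=w_1\circ\rho\text{ on }\Delta_1\cup\Delta_2,\qquad y=w_2\circ\rho\text{ on }\Delta_3\cup\Delta_4 .$$
By (10), this function belongs to $F$ only if $w_1=w_2=0$.

Theorem 1(a) shows that $Ly$ also takes values in $X_0$. Together with Step 2, this gives $\xi(Ly(t))=\xi(y(t))$ for every $t\notin S$ and every extreme $\xi$. Thus $Ly=y$ outside $S$.

For $t\in S$ and every extreme $\xi$, we likewise have
$$\xi(Ly(t))=a_1(t,\xi)\,\xi(w_1(t))+a_2(t,\xi)\,\xi(w_2(t)). \tag{12}$$
Here $a_1=a_2=0$ if $\xi$ is an L-functional, and otherwise
$$a_1(t,\xi)=\mu_{t,\xi}(\Delta_1\cup\Delta_2),\qquad a_2(t,\xi)=\mu_{t,\xi}(\Delta_3\cup\Delta_4).$$

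Fix $x\in X_0\setminus\{0\}$ and define $u_1,u_2\in C(S,X_0)$ by
$$u_1=(Ly[x,0])|_S,\qquad u_2=(Ly[0,x])|_S .$$
By (12), $\xi(u_i(t))=a_i(t,\xi)\xi(x)$.

If $u_1=0$, then $y[x,0]$ is a fixed point of $L$ outside $F$. If $u_1\ne0$, take $y=y[u_2,-u_1]\notin F$. For all $t\in S$ and all extreme $\xi$, (12) gives
$$\xi(Ly(t))=(a_1a_2-a_2a_1)(t,\xi)\,\xi(x)=0.$$
Hence $Ly=0=y$ on $S$, and so $Ly=y$ on all of $K$. ■

## Appendix C
## Proof of Proposition 1 and Theorem 3

The classical fixed point free mapping on the ball of $C[-1,1]$ works by forcing a jump at one point; see [3] for this example and its extensions. We force jumps at a dense set of points.

*Proof of Proposition 1:*

**Step 1.** There are continuous $p_n,q_n:K\to[0,1]$ with $p_n\le q_m$ for all $n,m$, such that no continuous function $r$ on a nonempty open set satisfies $p_n\le r\le q_n$ for all $n$.

Let $(t_k)$ be dense in $K$. For each $k$, choose distinct points $s_j\ne t_k$ converging to $t_k$. By Tietze's theorem, some $h_k\in C(K)$ satisfies $h_k(s_j)=(-1)^j/j$. Put $O_k=\{h_k>0\}$. Then $t_k$ lies in the closures of both $O_k$ and $K\setminus\overline{O_k}$. Define
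$$p_n=\sum_{k\ge1}3^{-k}\min\{1,n\,d(\cdot,K\setminus O_k)\},\qquad q_n=\sum_{k\ge1}3^{-k}\big(1-n\,d(\cdot,O_k)\big)^+ .$$
Then $p_n$ increases to $\theta=\sum_k3^{-k}1_{O_k}$, and $q_n$ decreases to $\sum_k3^{-k}1_{\overline{O_k}}\geq\theta$. The two limits agree on $Z=K\setminus\bigcup_k\partial O_k$, which is dense by Baire's theorem.

A function $r$ as above would equal $\theta$ at the points of $Z$ in its domain. Choose $t_k$ in that domain. Arbitrarily close to $t_k$ there are points $s\in Z\cap O_k$ and $s'\in Z\setminus\overline{O_k}$. Considering the first index $j\le k$ with $1_{O_j}(s)\ne1_{O_j}(s')$, we obtain
$$|\theta(s)-\theta(s')|\ge3^{-j}/2\ge3^{-k}/2.$$
This contradicts the continuity of $r$.

**Step 2.** We construct $L$.

Regard $E=C(K,X)$ as a closed sublattice of $C(K\times M)$. Let $T_k:C\to E$ be nonexpansive. Fix $y_0\in C$ and choose positive weights with $\sum_k\omega_k=1$ and $\sum_k\omega_k\|T_ky_0\|<\infty$. For $y\in C$ and continuous $p:K\to[0,1]$, put
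$$Uy=\sum_k\omega_k(T_ky\vee y),\qquad Wy=\sum_k\omega_k(T_ky\wedge y),\qquad S_py=(1-p)Wy+p\,Uy,$$
and define
$$Ly=\sum_{n\ge1}2^{-n-1}\big(y\vee S_{p_n}y+y\wedge S_{q_n}y\big).$$
The series converge in norm. Maxima, minima and pointwise convex combinations preserve nonexpansiveness for the supremum norm. Hence $L:C\to E$ is nonexpansive, and it fixes every common fixed point of the $T_k$.

Conversely, suppose that $Ly=y$. Then
$$\sum_n2^{-n}(S_{p_n}y-y)^+=\sum_n2^{-n}(y-S_{q_n}y)^+ .$$
Since $S_{p_n}y\le S_{q_m}y$ for all $n,m$, the two sides cannot be positive at the same point. Both therefore vanish, so $S_{p_n}y\le y\le S_{q_n}y$ for all $n$.

If $Uy-Wy$ were positive at some $(t_0,m_0)\in K\times M$, the function
$$r(t)=\frac{(y-Wy)(t,m_0)}{(Uy-Wy)(t,m_0)}$$
would be continuous near $t_0$ and satisfy $p_n\le r\le q_n$ for all $n$. This contradicts Step 1. Therefore
$$0=Uy-Wy=\sum_k\omega_k|T_ky-y|,$$
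and $y$ is a common fixed point. ■

*Proof of Theorem 3:* Proposition 1 gives (iii)⇒(i), and (i)⇒(ii) is immediate. Assume (ii).

By Theorem 2, the L-functionals separate the points of $X$. Choose one functional $\xi_i$ from each pair $\pm\xi$ of L-functionals, and let $e_i$ be given by (2). An extreme functional lies in one of the two summands of
$$X^*=\mathbb R\xi_i\oplus_1\{\eta:\eta(e_i)=0\}.$$
Hence $\xi_j(e_i)=0$ for $j\ne i$. By (2) and induction, $\|\sum r_ie_i\|=\max|r_i|$ for all finite sums. Since $X$ contains no copy of $c_0$, there are only finitely many indices. As the $\xi_i$ separate points, $x=\sum_i\xi_i(x)e_i$ for every $x\in X$. Thus $X$ is linearly isometric to $\ell_\infty^n$.

If $K$ had an isolated point, we could now write $C(K,X)=\mathbb R\oplus_\infty Y$ with $Y\ne\{0\}$. The nonexpansive mappings
$$(r,y)\mapsto(0,y),\qquad (r,y)\mapsto\big((1-\|y\|)^+,y\big)$$
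have common fixed point set $F=\{(0,y):\|y\|\ge1\}$.

Let $L$ be nonexpansive and fix $F$. For $|r|\le1$, write $L(r,0)=(r',y')$. Comparison with $(0,y)$ for every unit vector $y$ gives $|r'|\le1$ and $\|y'-y\|\le1$. The latter inequalities force $y'=0$. Thus $L$ maps the segment $[-1,1]\times\{0\}$ continuously into itself and has a fixed point there. This point lies outside $F$, contradicting (ii). ■
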